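\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\lse}{lse}

\title{A Short Proof of Consistency and Asymptotic Normality for Competing Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several mechanisms act on one patient, the data often record the time of failure but not its cause. The competing accelerated failure time (cAFT) model of \citet{wang2025} describes such data by the minimum of several latent regressions, and its main theorem states that the maximum likelihood estimator is consistent and asymptotically normal. We give a short, elementary proof. Each true residual is at most the corresponding latent error, with equality for the cause that produced a failure. This comparison supplies the moment bounds, and the fundamental theorem of calculus supplies the likelihood identities. One argument covers Weibull and log-normal models, with or without censoring. It needs neither entry-by-entry derivative bounds nor uniform convergence of the log-likelihood. It also gives almost sure consistency with no moment condition on the covariates.
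\end{abstract}

\begin{center}
\textbf{Keywords:} latent causes, right censoring, maximum likelihood, information identity
\end{center}

\section{Introduction}

A patient with several coexisting conditions may die from any of them, and the responsible one is often unknown. A natural model gives each mechanism its own failure time and lets only the earliest be observed. The hazards then add, so the log-likelihood contains the logarithm of a sum. It does not separate over causes and need not be concave. Standard errors for such a model therefore need their own justification.

Likelihood inference for minima has a long history. \citet{friedman1980} showed that the likelihood for the minimum of an exponential and a Weibull variable is unbounded when the parameters are unrestricted, and \citet{davison2000} studied the poly-Weibull model. For general parametric regression under censoring, \citet{kremling2025} proved strong consistency and asymptotic normality, extending the consistency result of \citet{stute1992}. However, their theorems assume integrable bounds for the log-likelihood and its Hessian, together with an integral identity for second derivatives. For a model with latent causes, establishing these facts is the main part of the work.

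Building on max-linear regression \citep{cui2021}, \citet{wang2025} introduced the competing accelerated failure time (cAFT) model. Their Theorem 3.1 gives consistency and asymptotic normality of the maximum likelihood estimator (MLE), and theirs is the only earlier proof of it that we know. For Weibull times, they bound the log-likelihood from both sides over the whole parameter space and apply the uniform law of \citet{jennrich1969}. They then compute and bound three types of first derivative and twelve types of second derivative. Log-normal times require a second set of calculations.

Here we prove the theorem from two short lemmas. The concluding steps are classical: the covering argument of \citet{wald1949} and the score expansion of \citet{cramer1946}, in essentially the form used by \citet{kremling2025}. We write both out, so that no general theorem on maximum likelihood is invoked.

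The saving comes from three observations. First, the observed residuals can be compared with the latent errors, which are independent of the covariates and have a known law. Moments can then be bounded without integrating against the density of the minimum. Second, on the log-time scale the likelihood is bounded, and the causes interact only through the log-sum-exp function. Its first two derivatives are bounded, so the chain rule controls the whole Hessian at once. Third, the failure contribution to the likelihood is minus the time derivative of the censoring contribution. This relation survives differentiation in the parameter, so the score and information identities follow from the fundamental theorem of calculus, with no differentiation under an integral sign.

Section \ref{sec:model} describes the model, Section \ref{sec:est} gives the likelihood and the theorem, and Section \ref{sec:end} closes with some remarks. Appendix A lists the assumptions and contains the complete proof.

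\section{Model Specification}\label{sec:model}

Let $\X\in\R^p$ be a covariate vector with given sub-vectors $\X_1,\ldots,\X_L$, which may overlap. In the cAFT model the survival time $\widetilde T$ satisfies
\begin{equation}\label{eq:model}
\log\widetilde T=\min_{1\le l\le L}(\mu_l+\sigma_l\epsilon_l),\qquad
\mu_l=\alpha_l+\X_l^\top\beta_l,\quad \sigma_l>0,
\end{equation}
where $\epsilon=(\epsilon_1,\ldots,\epsilon_L)$ has independent and identically distributed (i.i.d.) coordinates and is independent of $\X$. The parameter $\theta=(\alpha_l,\beta_l,\sigma_l)_{l\le L}$ ranges over a set $\Theta$. The data are generated at $\theta_0\in\Theta$, and a subscript $0$ denotes evaluation there.

Write $f$ for the density of an error, $r$ for its hazard and $R$ for its cumulative hazard. Thus $R'=r$, $\mathbb P(\epsilon_l>z)=\e^{-R(z)}$ and $f=r\e^{-R}$. Put $\psi=\log r$. The competing Weibull model has $r(z)=\e^z$, and the competing log-normal model has standard normal errors. Given $\X$, the survival function of $\log\widetilde T$ under $\theta$ is
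\begin{equation}\label{eq:S}
S_\theta(y)=\prod_{l=1}^L\e^{-R(z_l)},\qquad z_l=\frac{y-\mu_l}{\sigma_l}.
\end{equation}

\section{Estimation}\label{sec:est}

\subsection{Estimation via the log-time likelihood}

Let $C\in(0,\infty]$ be a censoring time, conditionally independent of $\widetilde T$ given $\X$. We observe $n$ i.i.d.\ copies of $(Y,\delta,\X)$, where
\[
Y=\log\min(\widetilde T,C),\qquad \delta=\mathbb I(\widetilde T<C).
\]
Their law is determined by the law of $(\X,C)$ and that of $\widetilde T$ given $\X$. We may therefore take $\epsilon$ independent of $(\X,C)$.

The likelihood contributions of a failure and of a censored observation are
\begin{equation}\label{eq:g}
g_\theta(y,1)=-\partial_yS_\theta(y),\qquad g_\theta(y,0)=S_\theta(y).
\end{equation}
Write $g_\theta=g_\theta(Y,\delta)$ and $\lse(w)=\log\sum_l\e^{w_l}$. With $z_l$ evaluated at $y=Y$,
\begin{equation}\label{eq:m}
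m_\theta:=\log g_\theta=\delta\lse(w)-\sum_{l=1}^LR(z_l),\qquad
w_l=\psi(z_l)-\log\sigma_l .
\end{equation}
The MLE $\widehat\theta_n$ is any measurable maximiser of $\Pn m_\theta$ over $\Theta$, where $\Pn$ denotes the sample average. The likelihood of \citet{wang2025}, written on the original time scale, differs from ours by a factor free of $\theta$. The maximisers, likelihood ratios and Fisher information are thus the same.

\subsection{Theoretical Results}

Assumptions A1--A6 and a condition (E) on the error law are stated in Appendix A.1.

\begin{theorem}\label{thm:main}
Consider the competing Weibull model, the competing log-normal model, or any model \eqref{eq:model} whose errors satisfy (E). Under A1 and A4,
\[
\widehat\theta_n\to\theta_0\quad\text{almost surely}.
\]
If A2, A5 and A6 also hold, then
\[
\sqrt n\,(\widehat\theta_n-\theta_0)\stackrel{d}{\to}\mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big).
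\]
\end{theorem}

This contains Theorem 3.1 of \citet{wang2025}, which gives convergence in probability under A1--A4 and the same limit law under A1--A6, and is proved there for the Weibull and log-normal families.

\section{Concluding Remarks}\label{sec:end}

The proof bounds the log-likelihood from below only at $\theta_0$, and bounds its Hessian only near $\theta_0$. Bounds over all of $\Theta$ may in fact be unavailable. Take one uncensored Weibull cause with $\alpha_0=\beta_0=0$, $\sigma_0=1$ and a scalar covariate $X$ of density $\e^{-2|x|}$. Then $\E\e^{|X|}<\infty$, but at $(\alpha,\beta,\sigma)=(0,2,1)$ we have $\E R(z_1)=\E\e^{\epsilon_1-2X}=\infty$ and $\E m_\theta=-\infty$. Theorem \ref{thm:main} allows this.

A further error law can be added by checking the one-dimensional condition (E), as we do for the log-logistic model in Appendix A.3. As in the original theorem, identifiability and nonsingular information are assumed, and the estimator is the unpenalised global maximiser. The separate results of \citet{wang2025} on the EM algorithm are not considered here.

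\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\arabic{equation}}

\section*{Appendix A}

Section A.1 states the assumptions, A.2 proves the theorem under (E), and A.3 checks (E) for the named families. Section A.4 explains the form of A2 and is not used in the proof.

Throughout, $\nabla$ is the gradient in $\theta$, expectations are taken under $\theta_0$, and $a^+=\max(a,0)$. We write $a\lesssim b$ when $a$ is at most a constant times $b$, uniformly in the data and in the parameter values under consideration.

\subsection*{A.1 Regularity Conditions}

We keep the numbering of \citet{wang2025}.
\begin{enumerate}
\item[A1.] $\Theta$ is a compact set, on which every $\sigma_l$ is positive.
\item[A2.] $\E\e^{\kappa\norm{\X}}<\infty$ for some $\kappa>0$.
\item[A3.] $\mathbb P(\delta=1)>0$. (This is not used.)
\item[A4.] $\mathbb P(g_\theta\ne g_0)>0$ for every $\theta\in\Theta\setminus\{\theta_0\}$.
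\item[A5.] $\Theta$ contains a neighbourhood of $\theta_0$.
\item[A6.] $\mathcal I(\theta_0)=\E(\nabla m_0\nabla m_0^\top)$ is finite and positive definite.
\end{enumerate}
The original A2 requires light tails and is written as $\E\exp(\X)<\infty$ for the vector $\X$. Our version follows whether this means $\E\e^{\norm{\X}}<\infty$, or $\E\e^{|X_j|}<\infty$ for every coordinate, or a moment generating function finite near zero. If only the upper tails were restricted, the theorem would be false (Section A.4).

All that we use about the error law is the following.
\begin{enumerate}
\item[(E)] The hazard $r$ is positive on $\R$, and $\psi=\log r$ has a continuous second derivative of at most polynomial growth. For some $\gamma>0$, we have $r(z)\lesssim\e^{\gamma z}$ on $\R$ and $\E\e^{3\gamma\epsilon_1}<\infty$.
\end{enumerate}
By integration, $\psi'$ and $\psi$ also grow at most polynomially. Markov's inequality gives $\e^{-R(z)}\lesssim\min(1,\e^{-3\gamma z})$. Hence $f=r\e^{-R}$ and $f'=(\psi'r-r^2)\e^{-R}$ decay exponentially in both tails. In particular, $f$ is bounded and the errors have all moments.

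\subsection*{A.2 Technical Proofs}

Assume (E), and let $K$ be the index attaining the minimum in Eq.\eqref{eq:model} at $\theta_0$. By the definition of $Y$,
\begin{equation}\label{eq:compare}
Y\le\mu_{0l}+\sigma_{0l}\epsilon_l\ \text{ for all }l,\qquad
Y=\mu_{0K}+\sigma_{0K}\epsilon_K\ \text{ if }\delta=1 .
\end{equation}
Lemma \ref{lem:bounds} draws the moment bounds from this comparison, and Lemma \ref{lem:identities} gives the likelihood identities.

\begin{lemma}\label{lem:bounds}
(a) Under A1, $m_\theta$ is bounded above by a constant, uniformly over $\Theta$, and $\E|m_0|<\infty$.

(b) Under A2, $\E\sup_{\theta\in U}\norm{\nabla^2m_\theta}<\infty$ for some ball $U$ centred at $\theta_0$.
\end{lemma}

\begin{proof}
(a) We have $g_\theta(y,0)\le1$ and $g_\theta(y,1)\le\sum_lf(z_l)/\sigma_l\lesssim1$. Since $R$ is increasing and $\lse(w)\ge w_K$, Eqs.\eqref{eq:m} and \eqref{eq:compare} give
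\[
m_0\ge-\sum_{l=1}^L\big\{|\psi(\epsilon_l)|+|\log\sigma_{0l}|+R(\epsilon_l)\big\}.
\]
The right side is integrable, because $\epsilon_l$ has all moments and $R(\epsilon_l)$ is standard exponential.

(b) Put $N=1+\norm{\X}$. Choose the radius $\rho$ of $U$ so that, for every $l$, we have $3\gamma\rho<\kappa\sigma_{0l}$ and $\sigma_l\ge\frac23\sigma_{0l}$ on $U$. The gradient of $z_l$ in $(\alpha_l,\beta_l,\sigma_l)$ is $-(1,\X_l^\top,z_l)^\top/\sigma_l$. Hence, on $U$,
\begin{equation}\label{eq:dz}
\norm{\nabla z_l}+\norm{\nabla^2z_l}\lesssim N+|z_l| .
\end{equation}
We treat the two terms of Eq.\eqref{eq:m} in turn.

As a function of $w$, $\lse$ has gradient $\eta$ and Hessian $\operatorname{diag}(\eta)-\eta\eta^\top$, where $\eta_l=\e^{w_l}/\sum_k\e^{w_k}$ \citep[see, e.g.,][Section 3.1.5]{boyd2004}. The $\eta_l$ are the winning probabilities of \citet{wang2025} and lie in $[0,1]$. By the chain rule, Eq.\eqref{eq:dz} and the polynomial growth of $\psi'$ and $\psi''$, the quantity $\norm{\nabla^2\lse(w)}$ is bounded on $U$ by a fixed polynomial in $N,|z_1|,\ldots,|z_L|$. This term is present only when $\delta=1$, and then Eq.\eqref{eq:compare} gives $|z_l|\lesssim N+\norm{\epsilon}$ for all $l$. As $N$ and $\norm{\epsilon}$ have all moments, the first term has an integrable bound.

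For the second term, $R'=r$ and $R''=\psi'r$. Since $r(z)\lesssim\e^{\gamma z}$,
\[
\norm{\nabla^2R(z_l)}\lesssim r(z_l)\big(1+|\psi'(z_l)|\big)(N+|z_l|)^2\lesssim N^2\e^{2\gamma z_l^+}.
\]
Eq.\eqref{eq:compare} and $|\mu_l-\mu_{0l}|\le\rho N$ give $z_l^+\le\frac32(\epsilon_l^++\rho N/\sigma_{0l})$ on $U$. Therefore
\[
\sup_{\theta\in U}\norm{\nabla^2R(z_l)}\lesssim\big(N^2\e^{3\gamma\rho N/\sigma_{0l}}\big)\,\e^{3\gamma\epsilon_l^+}.
\]
The two factors are independent, and they are integrable by A2 and (E), respectively.
\end{proof}

\begin{lemma}\label{lem:identities}
For every $\theta$, $\E(g_\theta/g_0)=1$. Under A2 and A6, we also have $\E\nabla m_0=0$ and $\E\nabla^2m_0=-\mathcal I(\theta_0)$.
\end{lemma}

\begin{proof}
Let $D$ be a partial derivative in $\theta$ of order $0$, $1$ or $2$. It commutes with $\partial_y$ on $S_\theta(y)$, which is three times continuously differentiable in $(\theta,y)$. For order $0$, we have $S_\theta(-\infty)=1$ and $S_\theta(\infty)=0$. For positive order and fixed $\X$, we have $DS_\theta(\pm\infty)=0$. Indeed, each term obtained by differentiating Eq.\eqref{eq:S} contains an exponentially decaying factor $f(z_l)$ or $f'(z_l)$, and its other factors grow at most polynomially in $y$.

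Condition on $(\X,C)$ and put $c=\log C$. Then $(Y,\delta)$ has density $g_0(y,1)$ on $\{y<c,\ \delta=1\}$ and mass $g_0(c,0)$ at $(c,0)$. Whenever $Dg_\theta/g_0$ is nonnegative or integrable, Eq.\eqref{eq:g} therefore gives
\begin{equation}\label{eq:ftc}
\E\Big(\frac{Dg_\theta}{g_0}\,\Big|\,\X,C\Big)
=-\int_{-\infty}^c\partial_yDS_\theta(y)\,\mathrm dy+DS_\theta(c)
=DS_\theta(-\infty).
\end{equation}
This includes $c=\infty$, where there is no point mass and $DS_\theta(c)=0$. Order $0$ gives the first claim. At $\theta_0$, the ratios
\[
\nabla g_0/g_0=\nabla m_0,\qquad \nabla^2g_0/g_0=\nabla^2m_0+\nabla m_0\nabla m_0^\top
\]
are integrable by A6 and Lemma \ref{lem:bounds}(b). By Eq.\eqref{eq:ftc}, both have mean zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Consistency.} Fix $\theta\in\Theta\setminus\{\theta_0\}$. Since $\log t<t-1$ for $t\ne1$, A4 and Lemma \ref{lem:identities} give $\E(m_\theta-m_0)\in[-\infty,0)$. As an open ball $B$ centred at $\theta$ shrinks, the variable
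\[
M_B=\sup_{\vartheta\in B\cap\Theta}(m_\vartheta-m_0)
\]
decreases to $m_\theta-m_0$. It has an integrable upper bound by Lemma \ref{lem:bounds}(a), so monotone convergence gives $\E M_B<0$ for some $B$.

For any $a>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\norm{\theta-\theta_0}\ge a\}$. The strong law of large numbers, which allows the mean $-\infty$, shows that almost surely $\Pn M_B<0$ for all these balls once $n$ is large. None of them can then contain $\widehat\theta_n$, because $\Pn m_{\widehat\theta_n}\ge\Pn m_0$. Hence $\widehat\theta_n\to\theta_0$ almost surely.

\emph{Normality.} By A5, almost surely $\widehat\theta_n$ is an interior maximiser for all large $n$, and then
\begin{equation}\label{eq:taylor}
0=\Pn\nabla m_0+H_n(\widehat\theta_n-\theta_0),\qquad
H_n=\int_0^1\Pn\nabla^2m_{\theta_0+s(\widehat\theta_n-\theta_0)}\,\mathrm ds .
\end{equation}
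For each small $a>0$, consistency and the strong law give, almost surely,
\[
\limsup_{n\to\infty}\norm{H_n-\Pn\nabla^2m_0}
\le\E\sup_{\norm{\theta-\theta_0}\le a}\norm{\nabla^2m_\theta-\nabla^2m_0}.
\]
The right side tends to $0$ with $a$, by Lemma \ref{lem:bounds}(b) and dominated convergence. Thus $H_n\to\E\nabla^2m_0=-\mathcal I(\theta_0)$ almost surely, and this matrix is invertible. By Lemma \ref{lem:identities} and the central limit theorem, $\sqrt n\,\Pn\nabla m_0\stackrel{d}{\to}\mathcal N(0,\mathcal I(\theta_0))$. Eq.\eqref{eq:taylor} and Slutsky's lemma finish the proof.
\end{proof}

\subsection*{A.3 Characterisation of the Error Laws}

\emph{Weibull.} Here $r(z)=\e^z$, $\psi''=0$ and $\E\e^{3\epsilon_1}=6$. So (E) holds with $\gamma=1$.

\emph{Log-normal.} Here $\psi'=r-z$ and $\psi''=r(r-z)-1$. We have $r\le2f$ on $(-\infty,0]$, and $r(z)/z\to1$ as $z\to\infty$ by l'H\^opital's rule. Hence $|\psi''(z)|\lesssim1+z^2$ and $r(z)\lesssim\e^z$. Since $\E\e^{3\epsilon_1}=\e^{9/2}$, (E) holds with $\gamma=1$.

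\emph{Log-logistic.} Here $r(z)=1/(1+\e^{-z})\le\e^{z/4}$, $\psi''=-r(1-r)$ and $f(z)\le\e^{-|z|}$. So (E) holds with $\gamma=1/4$.

\subsection*{A.4 The Tail Condition on the Covariates}

We show that A2 cannot be replaced by $\E\e^{X_j}<\infty$ for every coordinate $j$. Take one Weibull cause, $C=1$ and $\X=(-V,-\log V)^\top$, where $\mathbb P(V>v)=1/v$ for $v\ge1$. Both coordinates are nonpositive. Write the slopes as $b_1,b_2$, and let $\Theta$ be the closed ball of radius $1/2$ about the true value $(\alpha,b_1,b_2,\sigma)=(0,0,-3,1)$.

Clearly A1, A3 and A5 hold. With $z=Y-3\log V$, the score at $\theta_0$ is
\[
(\e^z-\delta)(1,-V,-\log V,z)^\top-\delta\,(0,0,0,1)^\top .
\]
Its conditional second moment given $V$ is
\[
\lesssim V^{-4}+\int_{-\infty}^{-3\log V}(V^2+u^2)\e^u\,\mathrm du\lesssim1 .
\]
On $\{\delta=1\}$ the pair $(z,V)$ has a positive density on an open set, where the four score coordinates are linearly independent. This gives A6. A Gumbel density on a half-line determines its location and scale, and $1,V,\log V$ are linearly independent. This gives A4.

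Now consider the observation with the largest value $V_*$ of $V$. Since $\mathbb P(V_*\le nv)\to\e^{-1/v}$ for $v>0$, the value $V_*$ is of exact order $n$ in probability. The observation is censored with conditional probability $\exp(-V_*^{-3})\to1$, in which case its log-likelihood at the MLE is
\[
-\exp\big\{(\widehat b_1V_*+\widehat b_2\log V_*-\widehat\alpha)/\widehat\sigma\big\}.
\]
By Lemma \ref{lem:bounds}(a), each of the other terms is at most a constant, while the total is at least $n\Pn m_0=O_p(n)$. The exponential is therefore $O_p(n)$, which gives $\widehat b_1^{\,+}=O_p(n^{-1}\log n)$. Thus $\sqrt n\,\widehat b_1$ has no nondegenerate normal limit.

\end{document}
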